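# Sharp Limits of Spectral Signatures for Matching Gaussian Graphs under Worst-Case Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a worst-case perturbation the Laplacian Family Signatures of Hu, Rustamov and Guibas can withstand on a complete graph with $n$ nodes and independent $\mathcal N(\mu,1)$ weights, $\mu\ge\log^2n$. With high probability, the nearest weighted graph in which all nodes have exactly the same signature, for every construction filter, lies at squared Frobenius distance $(1+o(1))\,n\log n$. Changing the weights by about $\sqrt{\log n/n}$ in root mean square therefore erases all node information in the signatures.

We also find the error at smaller budgets. Suppose that an adversary may spend $\tau n\log n$, and that the matcher sees the source graph and the signatures of the target, both before and after equalizing the target's degrees. Then the minimax fraction of mismatched nodes tends to $\min(\tau,1)$. An explicit family of resolvent signatures attains this limit.

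## 1. Introduction

Spectral node signatures are a standard source of first order compatibility terms in graph matching. A useful signature must separate the nodes of a graph, and it must move little when the weights are perturbed.

Hu, Rustamov and Guibas [1] studied these two demands for the Laplacian Family Signatures (LFS), which include the heat and wave kernel signatures [2, 3]. They bounded the change of an LFS under any perturbation of small Frobenius norm, and then tuned the construction filter to the graph by minimizing a relaxation of that bound. Their analysis leaves open how much any choice of filter can achieve.

We answer this question, with the sharp constant, for complete graphs with independent Gaussian weights of unit variance. We first construct a perturbation of squared norm $(1+o(1))n\log n$ after which all nodes have the same signature for every filter. A fraction $\tau$ of this budget does the same to a fraction $\tau$ of the nodes. We then design a signature whose stability shows that erasing all signatures cannot be done more cheaply. The two results give the minimax error $\min(\tau,1)$ for matching by signatures, when the matcher may first equalize the degrees.

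These results have three notable features. First, the collisions are exact, so they defeat adaptive filters, every distance between signatures, and unlimited numerical precision. Second, the perturbation is small: least-squares matching with second order terms still recovers all but $O(\log n)$ nodes. Third, the stability estimate does not involve the eigen-gap. Theorem 1 of [1] needs a perturbation of norm below the smallest gap, which tends to zero in this model. Our estimate remains informative at norms of order $\sqrt{n\log n}$.

Section 2 reviews earlier work. Section 3 presents the construction and the optimal signature, and Section 4 applies them to matching. The proofs are in the supplementary material.

## 2. Related Work

Stability of graph filters is studied by Gama et al. [5]. Yacoubou Djima and Yim [4] removed the eigen-gap from the stability of spectral signatures. They bounded the Wasserstein displacement of a node's spectral measure by $n$ times the operator norm of the change in the Laplacian. Neither work determines when signatures stop separating nodes.

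Graphs in which all nodes share their signatures are weighted versions of the walk-regular graphs of Godsil and McKay [6]. Other limitations of spectral invariants have been shown on specially built graphs, recently by Hordan et al. [7]. We know of no earlier estimate of the distance from a random graph to the walk-regular ones.

For random graph matching, Fan et al. [8] proved that a spectral method tolerates independent noise of relative size $c/\log n$. Ameen and Hajek [9] observed experimentally that spectral matching is fragile under node corruption. Li [10] gave an iterative algorithm that tolerates adversarial changes to a principal minor. Our adversary is instead limited in Frobenius norm, as in [1].

The closest relative of our construction is the Paulsen problem, which asks to make the diagonal of one projection constant [11, 12]. Kwok, Lau and Ramachandran [13] treat random frames by a flow along which a spectral condition persists, and we borrow that strategy. Here about $\sqrt n$ mutually orthogonal projections must be corrected together, at a cost that depends on their eigenvalues.

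We use a Gram matrix estimate from the work of Bandeira et al. on ellipsoid fitting [14]. Lemma 3 is a matrix analogue of Kashin representations [15], and Lemma 1(c) is related to estimates for rank-one measurements [16]. The accumulation of equal costs over logarithmically many scales is familiar from optimal matching [17].

## 3. First Order Compatibility

### 3.1 Signatures of a Random Graph

A *graph* is a real symmetric $n\times n$ matrix $B$ with zero diagonal. It is *positive* if its off-diagonal entries are positive, and *regular* if its degrees $d_i=\sum_jB_{ij}$ are all equal. Let $(\lambda_k,\phi_k)$ be the eigenpairs of its Laplacian $\mathcal L(B)=\operatorname{Diag}(d)-B$. The LFS with construction filter $h$ is [1]
$$s_i^B(t)=\sum_k h(t;\lambda_k)\phi_k(i)^2 .$$
We allow $t$ to range over any set, and $h$ to be complex valued.

**Definition 1.** Two nodes are *indistinguishable* if their LFS agree for every filter. A graph is *walk-regular* if all its nodes are indistinguishable.

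Throughout, the source graph $A$ has independent weights $A_{ij}\sim\mathcal N(\mu,1)$ for $i<j$. We assume $\mu\ge\log^2n$, which serves only to keep weights positive. Logarithms are natural, and "w.h.p." means with probability tending to one as $n\to\infty$.

### 3.2 General Impossibility Result

**Theorem 1.** *Let $S$ be a set of nodes that does not depend on $A$, and fix $\varepsilon>0$. W.h.p. there is a positive regular graph $B$ in which all nodes of $S$ are indistinguishable and*
$$\|A-B\|_F^2\le(|S|+\varepsilon n)\log n .$$

The proof is in Section B. Since $B$ is regular, signatures built from its adjacency matrix or its normalized Laplacian also coincide on $S$.

The theorem limits the trade-off optimized in [1]. Suppose that a filter and a distance $d$, both possibly tuned to $A$, satisfy
$$\sum_i d(s_i^A,s_i^B)^2\le\Lambda^2\|A-B\|_F^2\quad\text{for all positive }B .$$
Then the signatures of $A$ lie at mean squared distance at most $(1+o(1))\Lambda^2\log n$ from a single point.

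### 3.3 An Optimal Signature

Let $\bar d$ be the mean degree of $B$. The *balanced graph* $B^\circ$ is the regular graph with weights
$$B^\circ_{ij}=B_{ij}-\frac{d_i+d_j-2\bar d}{n-2}\qquad(i\ne j).$$
Put $K=\mathbf 1\mathbf 1^\top-I$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and define
$$H(B)=\frac1{\sqrt n}\Big(B^\circ-\frac{\bar d}{n-1}K\Big)=\frac1{\sqrt n}\Big(\frac{n\bar d}{n-1}\Pi-\mathcal L(B^\circ)\Big).$$
Then $\sqrt nH(B)$ is the orthogonal projection of $B$ onto the symmetric matrices with zero diagonal and zero row sums.

Fix $0<\varepsilon<1/4$, let $\rho(x)=\sqrt{4-x^2}/(2\pi)$ be the semicircle density, and set
$$\Omega=\{x+\mathrm i\eta:\ |x|\le2-\varepsilon,\ n^{-1/2+\varepsilon}\le\eta\le n^{-\varepsilon}\},\qquad d\omega=\frac{dx\,d\eta}{2\pi^3\rho(x)^2}.$$

**Definition 2.** For a symmetric matrix $H$ and $z=x+\mathrm i\eta\in\Omega$, let
$$g_i^H(z)=\sqrt n\Big[(H-z)^{-1}_{ii}-\tfrac1n\operatorname{tr}(H-z)^{-1}\Big].$$
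The *resolvent signature* $\sigma_i(B)\in L^2(\Omega,\omega)$ is $g_i^{H(B)}$, clipped radially at each $z$ to modulus at most $\eta^{-1/2}\log n$.

This is an LFS of $B^\circ$, centered over the nodes and then clipped.

**Theorem 2.** *Let $\gamma=(1-4\varepsilon)\frac2\pi\arcsin(1-\frac\varepsilon2)$. W.h.p. there are points $q_1,\dots,q_n\in L^2(\Omega,\omega)$ with sum zero such that the following hold.*

1. *(Informativeness) Uniformly in $i\ne j$, $\ \|q_i-q_j\|^2=(2\gamma+o(1))\log n$.*
2. *(Stability) Uniformly over all graphs $B$, including $B=A$,*
$$\Big(\sum_i\|\sigma_i(B)-q_i\|^2\Big)^{1/2}\le(1+o(1))\|A-B\|_F+o\big(\sqrt{n\log n}\big).$$

The proof is in Section C. A walk-regular graph $B$ is regular, as the filter $h=\lambda$ shows. Hence $B^\circ=B$ and every $\sigma_i(B)$ vanishes. On the other hand,
$$\sum_i\|q_i\|^2=\frac1{2n}\sum_{i,j}\|q_i-q_j\|^2=(\gamma+o(1))\,n\log n,$$
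and $\gamma\to1$ as $\varepsilon\to0$. Together with Theorem 1, this proves our main estimate.

**Theorem 3.** *In probability,*
$$\frac1{n\log n}\,\inf\{\|A-B\|_F^2:\ B\text{ walk-regular}\}\longrightarrow1 .$$
*The same holds when $B$ is required to be positive.*

## 4. Matching Schemes

An adversary who knows $A$ chooses a positive graph $B$ with $\|A-B\|_F^2\le\tau n\log n$. It relabels $B$ by a permutation $\pi$ of its choice to form the target $A'$.

A *signature matcher* is any randomized rule that outputs a permutation from the following data: the whole of $A$, and the LFS of every node of $A'$ and of $(A')^\circ$ for every filter. Let $\operatorname{err}(A,\tau)$ be the worst-case expected fraction of mismatched nodes, minimized over signature matchers.

**Theorem 4.** *For fixed $\tau>0$, $\operatorname{err}(A,\tau)\to\min(\tau,1)$ in probability. Moreover, w.h.p. the Hungarian algorithm with costs $\|\sigma_i(A)-\sigma_j(A')\|^2$ mismatches at most a fraction $2\tau/\gamma+o(1)$ of the nodes, against every such adversary.*

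The following standard observation shows that the perturbed graph still determines the correspondence almost completely.

**Proposition 5.** *W.h.p., for every $B$, any permutation $\hat\pi$ minimizing $\sum_{i,j}(A_{ij}-A'_{\hat\pi(i)\hat\pi(j)})^2$ mismatches $O(\|A-B\|_F^2/n)$ nodes.*

Both are proved in Section D.

## 5. Conclusion

On Gaussian graphs, no construction filter survives a worst-case squared perturbation budget beyond $(1+o(1))n\log n$. Below that budget, resolvent signatures of the balanced graph attain the optimal error.

Three questions remain open. Our proofs use rotation invariance, so they do not cover other weight distributions or unweighted edge edits. We do not know whether balancing is necessary for the upper bound in Theorem 4. Finally, the matcher attaining error $\tau$ is not known to be efficient, and our guarantee for the Hungarian algorithm loses a factor of two.

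---

# Supplementary Material

## A. Preliminaries

Write $N=n-1$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm tr}$ is the trace norm. For a vector $y$, put $Y=\operatorname{Diag}(y)$. All $o(1)$ terms are uniform in the nodes, blocks and vectors involved. Let $Q:[0,1]\to[-2,2]$ be the quantile function of $\rho$.

Besides standard Gaussian, Bernstein and net estimates [20], we use four facts.

**(F1)** An $L$-Lipschitz function of a uniform point of $S^{d-1}$, or of $SO(d)$ with the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2/L^2}$ [18].

**(F2)** Let $w_1,\dots,w_n$ be independent and uniform on $S^{d-1}$, with $d^2\ge n$. With probability $1-O(n^{-10})$, the matrix $(\langle w_i,w_j\rangle^2)_{ij}$ is within $C\sqrt n/d$ of $I+\mathbf 1\mathbf 1^\top/d$ in operator norm [14, Lemma 2.1].

**(F3)** The ordered eigenvalues of an $N\times N$ GOE matrix with off-diagonal variance $1/n$ satisfy $\sum_p(\lambda_p-Q(p/N))^2=O(1)$ w.h.p. [19].

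**(F4)** Let $v$ be uniform on a centered sphere in $\mathbb R^d$, and split its coordinates into groups of proportions $p=(p_a)$. The squared norms of the groups have mean $|v|^2p$ and covariance $|v|^4(\operatorname{Diag}p-pp^\top)/(d/2+1)$. These are the Dirichlet moments.

### A.1 Spectral Blocks

Let $m=\lceil\log\log n\rceil$, and let $C_m$ denote any quantity bounded by a fixed power of $m$. Put $b_l=N/m^l$, and let $D$ be the largest integer with
$$b_D\ge\sqrt n\,\log^{1/4}n .$$
For $0\le l\le D$, cut $\{1,\dots,N\}$ at the points $\lfloor jb_l\rfloor$ into $m^l$ *blocks of level $l$*. These have size $b_l+O(1)$, and every block of level less than $D$ has $m$ children.

To a block $a=\{p_0+1,\dots,p_1\}$ attach the interval $I_a=[p_0/N,p_1/N]$. Let $\theta_a$ be the mean of $Q$ on $I_a$, and call $|Q(I_a)|$ the *width* of $a$. For a parent $\alpha$, let $\delta_\alpha$ be the largest width of a child.

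We have $\int_0^1Q'^2=\int_{-2}^2dx/\rho=2\pi^2$. Consequently,
$$\sum_{a\text{ of level }l}|Q(I_a)|^2\le\frac{Cb_l}n,\qquad m^{l+1}\!\!\sum_{\alpha\text{ of level }l-1}\!\!\delta_\alpha^2\le\begin{cases}Cm,&1\le l\le3,\\2\pi^2+o(1),&l\ge4.\end{cases}\tag{1}$$
The first inequality, and with it the case $l\le3$, follows from Cauchy–Schwarz. For $l\ge4$, the two extreme parents contribute $O(m^{1-l/3})$, because $Q$ is $\frac23$-Hölder. Since $Q'$ increases away from $1/2$, any other parent contributes at most $1+o(1)$ times the integral of $Q'^2$ over its outer neighbor.

Complete $A-\mu K$ to a GOE matrix $W$ by adding an independent $\mathcal N(0,2)$ diagonal. The matrices $A-\mu K$, $\Pi W\Pi$ and $\sqrt nH(A)$ are orthogonal projections of $W$ onto subspaces of codimension at most $2n$. W.h.p. they therefore differ by $O(\sqrt n)$ in Frobenius norm.

On $\mathbf 1^\perp$, the matrix $\Pi W\Pi$ is a GOE matrix. Its ordered eigenvectors can be taken to be the columns of a uniformly random, positively oriented orthonormal basis $U\in\mathbb R^{n\times N}$ of $\mathbf 1^\perp$. Write $U_a$ for the columns indexed by $a$.

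Let $\Theta$ be the diagonal matrix equal to $\theta_a$ on each block $a$ of level $D$, and put $H_0=U\Theta U^\top$. By (F3) and (1), w.h.p.
$$\|\Pi W\Pi/\sqrt n-H_0\|_F^2=O(b_D^2/n)=o(\log n).$$
Since $\operatorname{tr}\Theta=0$, the entries of $H_0$ are centered $4$-Lipschitz functions of $U$. Thus, w.h.p.,
$$\|H(A)-H_0\|_F+\Big\|\frac{A-\mu K}{\sqrt n}-H_0\Big\|_F=o(\sqrt{\log n}),\qquad\max_{i,j}|H_0(i,j)|\le C\sqrt{\frac{\log n}n}.\tag{2}$$

### A.2 Typical Eigenvectors

Let $V$ consist of $d$ fixed columns of $U$, where $b_D-1\le d\le2b_1+2$. Then $d=o(n)$ and $n=o(d^2)$. We couple $V$ with independent uniform vectors $w_i\in S^{d-1}$ so that, with probability $1-O(n^{-10})$, the $i$th row of $\sqrt{n/d}\,V$ is within $o(1)$ of $w_i$ for all $i$, and
$$\Big\|\sum_ix_iw_iw_i^\top\Big\|_F^2=(1+o(1))\|x\|_2^2+\frac{(\sum_ix_i)^2}d\qquad(x\in\mathbb R^n),\tag{3}$$
$$\Big\|\frac ndV^\top YV-\sum_iy_iw_iw_i^\top\Big\|_F=o(1)\|y\|_2\qquad(y\perp\mathbf 1).\tag{4}$$

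To do so, write $V=\Pi\Gamma(\Gamma^\top\Pi\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian matrix with rows $\sqrt d\,t_iw_i$ and mean row $\bar g$. With the stated probability, (F2) gives (3), and standard Gaussian estimates give
$$\|\Gamma^\top\Pi\Gamma/n-I\|=o(1),\quad\|\Gamma\|\le2\sqrt n,\quad|\bar g|\le2\sqrt{d/n},$$
$$\max_i|t_i-1|=o(1),\quad\sum_i(t_i^2-1)^2\le Cn/d .$$
The claim about rows follows. For $y\perp\mathbf 1$, we have $\|\Gamma^\top\Pi Y\Pi\Gamma-\Gamma^\top Y\Gamma\|_F\le8\sqrt d\,\|y\|_2$. Applying (3) to $x_i=y_i(t_i^2-1)$ gives
$$\Big\|\frac1d\Gamma^\top Y\Gamma-\sum_iy_iw_iw_i^\top\Big\|_F^2\le\Big(o(1)+\frac{Cn}{d^2}\Big)\|y\|_2^2 .$$
These estimates prove (4).

**Lemma 1.** *W.h.p. the following hold for all blocks $a,c$ of positive level, all intervals $J\subseteq\{1,\dots,N\}$, all $y\perp\mathbf 1$ and all matrices $M$.*

*(a) Every row of $U_a$ has squared norm at most $2|a|/n$.*

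*(b) $\|U_c^\top YU_a\|_F\le(1+o(1))\sqrt{|a||c|}\,\|y\|_2/n$.*

*(c) $|\operatorname{tr}(YU_JMU_J^\top)|\le C\|y\|_\infty\big(\|M\|_F+\sqrt{|J|/n}\,\|M\|_{\rm tr}\big)$.*

*Proof.* Part (a) follows from (F1), with failure probability at most $e^{-cb_D}$.

For (b), equations (3) and (4) give $\|V^\top YV\|_F=(1+o(1))d\|y\|_2/n$. Apply this to $U_a$, $U_c$ and $[U_c\ U_a]$ for blocks of level $D$, and subtract squares. A union bound covers all pairs. For larger blocks, add the squares over their descendants.

For (c), first let $y=\Pi\varsigma$ with $\varsigma\in\{\pm1\}^n$. The matrix $U_J^\top YU_J$ is a centered $4$-Lipschitz function of $U$. By (F1) and a net, its operator norm is at most $C_0\sqrt{|J|/n}$ with probability at least $1/2$. Its Frobenius distance to the operator norm ball of that radius is therefore $4$-Lipschitz with median zero. By (F1), this distance exceeds a large constant with probability at most $4^{-n}$. A union bound over $\varsigma$ and $J$ proves (c) for these $y$. Every $y\perp\mathbf 1$ with $\|y\|_\infty\le1$ is a convex combination of them. ∎

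## B. Proof of Theorem 1

We rotate the eigenvectors, one level at a time, until the diagonal of every block projection is constant on $S$. Lemmas 2 and 3 show that a small rotation between two blocks can transfer a prescribed amount of diagonal mass at every node. Lemma 4 chooses the transfers.

### B.1 Transfers Between Two Blocks

Fix distinct blocks $a,c$ of a level $l\ge1$. Write $b=b_l$ and $k=k_l=\lfloor\min(b_l,n/\log n)\rfloor$, so that $kb\ge\frac12n\sqrt{\log n}$. In the coupling for $V=[U_c\ U_a]$, split $\sqrt2w_i=(v_i,v_i')$ according to the two blocks, and set
$$T(y)=\sum_iy_iv_iv_i'^\top .$$
For a large absolute constant $\kappa\ge2$, define
$$\mathcal R=\{r:\|r\|_2\le\sqrt k,\ \|r\|_\infty\le1\},\qquad\mathcal B=\{X:\|X\|_F\le\sqrt k,\ \|X\|\le\kappa\},$$
$$f(y)=\max_{r\in\mathcal R}\langle y,r\rangle,\qquad F(y)=\max_{X\in\mathcal B}\langle T(y),X\rangle .$$

**Lemma 2.** *With probability $1-O(n^{-10})$, we have $F(y)\ge(1-o(1))f(y)$ for all $y\in\mathbb R^n$.*

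*Proof.* Fix a small $\varepsilon>0$ and normalize $f(y)=1$, so that $\|y\|_2\le1$. The function $F(y)$ is $C|y_i|$-Lipschitz in $w_i$. When the $w_i$ are revealed one at a time, (F1) shows that the increments of its Doob martingale are conditionally subgaussian with variance proxies $Cy_i^2/b$. In particular, $\operatorname{Var}F(y)\le C/b$.

*The mean.* Let $r\in\mathcal R$ attain $f(y)$, so that $y_ir_i\ge0$ for all $i$. We test $F(y)$ on $T(r)$.

For unit vectors $x,x'$, Bernstein's inequality gives $\Pr(|x^\top T(r)x'|>t)\le2e^{-cb\min(t,t^2)}$. By a net argument, $\|T(r)\|\le\kappa$ w.h.p.

Since $|v_i||v_i'|\le1$, we have $\mathbb E\|T(r)\|_F^2\le k$. Thus $\|T(r)\|_F\le(1+\varepsilon)\sqrt k$ with probability at least $\varepsilon$.

Finally,
$$\langle T(y),T(r)\rangle=\sum_iy_ir_i|v_i|^2|v_i'|^2+\sum_{i\ne j}y_ir_j\langle v_i,v_j\rangle\langle v_i',v_j'\rangle .$$
The first sum is at most $1$ and has mean $1-O(1/b)$. The second is centered, with variance $O(k/b^2)$.

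Hence $F(y)\ge1-\varepsilon$ with probability at least $\varepsilon/2$. The variance bound and homogeneity now give $\mathbb EF(y)\ge(1-2\varepsilon)f(y)$ for all $y$, once $n$ is large.

*Discretization.* The matrix $T(y)$ is twice an off-diagonal block of the traceless part of $\sum_iy_iw_iw_i^\top$. So (3) gives $\|T(y)\|_F\le2\|y\|_2$ for all $y$. It follows that $T^*\mathcal B\subseteq\kappa\mathcal R$, and hence $F\le\kappa f$.

Round each $|y_i|$ down to a power of $1+\varepsilon$, and replace values below $n^{-2}$ by zero. The rounding error has $f$-norm at most $\varepsilon+2/n$. It therefore suffices to show that $F-\mathbb EF=o(1)$ uniformly over rounded vectors with $f(y)\le1$. Their entries take $O(\log n)$ values.

*Uniformity.* Reveal the $w_i$ in order of decreasing $|y_i|$, and let $M_j$ be the martingale after $j$ steps. Let $z$ be the part of $y$ outside the first $j$ coordinates in this order. We claim that $\|z\|_2^2\le1/j$ for $1\le j\le k$. Indeed, the $j$ largest $|y_i|$ sum to at most $1$, so $\|z\|_\infty\le1/j$. If $\|z\|_2^2>1/j$, then $\sqrt j\,z/\|z\|_2$ lies in $\mathcal R$ and shows that $f(y)>1$.

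By exchangeability, the random variable $M_j$ depends on $y$ only through the multiset of its entries and its first $j$ (node, value) pairs. There are $e^{O(\log^2n)}$ multisets. With $j_1=\lceil\sqrt k\rceil$ we obtain:

| Increment | Variance proxy | Log of the number of choices |
|---|---|---|
| $M_{j_1}-M_0$ | $C/b$ | $O(j_1\log n)$ |
| $M_k-M_{j_1}$ | $C/(j_1b)$ | $O(k\log n)$ |
| $M_n-M_k$ | $C/(kb)$ | $O(n\log\log n)$ |

In each row, the product of the two quantities tends to zero. Three union bounds complete the proof, since $\varepsilon$ was arbitrary. ∎

We need this property to persist as the eigenvectors move. For a matrix $Z$ with columns in $\mathbf 1^\perp$, define the norm
$$\nu(Z)=\inf\Big\{\sum_e\sqrt{|e|}\,\|M_e\|:\ Z=\sum_eU_eM_e\Big\},$$
where $e$ runs over all blocks of positive level. Then $\nu(U_a)\le\sqrt{|a|}$ and $\nu(ZM)\le\nu(Z)\|M\|$. On the event of Lemma 1,
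$$\max_i|\text{row}_i(Z)|\le\frac{2\nu(Z)}{\sqrt n},\qquad\|Z^\top YZ'\|_F\le\frac{2\nu(Z)\nu(Z')}n\|y\|_2\quad(y\perp\mathbf 1).\tag{5}$$

Call an orthonormal basis $\tilde U$ of $\mathbf 1^\perp$ *$l$-close* if $\nu(\tilde U_a-U_a)\le\sqrt{b_l}\,\log^{-1/5}n$ for every block $a$ of level $l$. Put
$$\Phi_{ca}(X)=\frac nb\operatorname{diag}(\tilde U_cX\tilde U_a^\top)\in\mathbf 1^\perp,\qquad\|r\|_*=\max\big(\|r\|_2,\sqrt k\|r\|_\infty\big).$$

**Lemma 3.** *W.h.p. the following holds for every level $l\ge1$, every $l$-close $\tilde U$, all distinct blocks $a,c$ of level $l$, and every $r\perp\mathbf 1$. The equation $\Phi_{ca}(X)=r$ has a solution with*
$$\|X\|_F\le(1+o(1))\|r\|_*,\qquad\|X\|\le2\kappa\|r\|_*/\sqrt k .$$

*Proof.* Take a union bound over pairs in Lemma 2 and in the coupling. By (4) and (5),
$$\|\Pi(\Phi_{ca}X-T^*X)\|_2=o(1)\|X\|_F.$$
The rows of $\sqrt{n/b}\,\tilde U_c$ and $\sqrt{n/b}\,\tilde U_a$ are within $o(1)$ of $v_i$ and $v_i'$, so the same vector has $\ell^\infty$ norm $o(1)\|X\|$. For $X\in\mathcal B$ it thus lies in $o(1)\mathcal R$. Therefore
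$$\max_{X\in\mathcal B}\langle y,\Phi_{ca}X\rangle\ge(1-o(1))f(y)\qquad(y\perp\mathbf 1).$$
By separation within $\mathbf 1^\perp$, the compact convex set $\Phi_{ca}\mathcal B$ contains $(1-o(1))(\mathcal R\cap\mathbf 1^\perp)$. Rescaling proves the lemma. ∎

### B.2 Choosing the Transfers

**Lemma 4.** *On $\{\zeta\in\mathbb R^m:\sum_a\zeta_a=0\}$ there are linear functionals $j_{ca}=-j_{ac}$ with $\sum_cj_{ca}(\zeta)=-\zeta_a$ for which the quadratic form*
$$\mathcal E(\zeta)=\sum_{a<c}(c-a+1)^2j_{ca}(\zeta)^2$$
*has norm $O(m)$ and trace at most $\pi^{-2}m\log m+O(m)$.*

*Proof.* Extend $x\in\mathbb R^m$ to $\mathbb Z$ by $x_{1-a}=x_a$ and period $2m$. Let
$$(\Delta x)_a=\sum_{u\ne0}\frac{x_a-x_{a+u}}{u^2}=\sum_{c\ne a}w_{ac}(x_a-x_c),$$
where $w_{ac}=\sum_{t\in\mathbb Z}[(c-a+2mt)^{-2}+(a+c-1+2mt)^{-2}]$.

The vectors $\sqrt{2/m}\cos(\varphi(a-\frac12))$, for $\varphi=\pi/m,\dots,(m-1)\pi/m$, form an orthonormal eigenbasis of $\Delta$ on the zero-sum vectors. Their eigenvalues are $\pi\varphi-\varphi^2/2$. Hence $\|\Delta^{-1}\|=O(m)$ and $\operatorname{tr}\Delta^{-1}=\pi^{-2}m\log m+O(m)$.

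Set $x=\Delta^{-1}\zeta$ and $j_{ca}=w_{ac}(x_c-x_a)$. For $a<c$, put $u=c-a$ and $u'=\min(a+c-1,\,2m+1-a-c)\ge u$. Then $w_{ac}\le u^{-2}+Cu'^{-2}$. This gives both $\mathcal E(\zeta)\le C\langle\zeta,\Delta^{-1}\zeta\rangle$ and
$$\mathcal E(\zeta)\le\langle\zeta,\Delta^{-1}\zeta\rangle+C\sum_{a<c}(u^{-3}+u'^{-2})(x_a-x_c)^2 .$$
As a form in $\zeta$, the square $(x_a-x_c)^2$ has trace at most $\frac Cm\sum_\varphi\min(u^2,\varphi^{-2})\le Cu$. Only $O(u')$ pairs share a given value of $u'$. The last sum therefore has trace at most $C\sum_{a<c}(u^{-2}+1/u')=O(m)$. ∎

### B.3 The Construction

Fix $0<\varepsilon<1$. Start with $\tilde U=U$, write $P_a=\tilde U_a\tilde U_a^\top$ for the current projections, and run stages $l=1,\dots,D$. Within stage $l$, write $b=b_l$ and $k=k_l$.

At the start of the stage, for each parent $\alpha$ of level $l-1$ and its children $a=1,\dots,m$, set
$$\xi_a(i)=P_a(i,i)-\frac{|a|}{|\alpha|}P_\alpha(i,i).$$
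Abort unless all children satisfy
$$\|\xi_a\|_2\le m^2\sqrt{b/n},\qquad\|\xi_a\|_\infty\le m^2\sqrt{b\log n}/n .\tag{6}$$

For $i\in S$, let $\zeta(i)=\xi(i)\in\mathbb R^m$. For $i\notin S$, let $\zeta(i)$ be the orthogonal projection of $\xi(i)$ onto the span of $(1,\dots,1)$ and $(\theta_a)_a$. Since $\xi(i)$ has sum zero, this projection lies on a fixed line of zero-sum vectors. Let $\bar\zeta$ be the mean of $\zeta(i)$ over all nodes, and put
$$r_{ca}(i)=\frac n{2b}\,j_{ca}(\zeta(i)-\bar\zeta).$$
Then $r_{ca}\perp\mathbf 1$, and (6) gives
$$\|r_{ca}\|_\infty\le C_m\sqrt{\log n/b},\qquad\|r_{ca}\|_*\le C_m\sqrt{n/b}.\tag{7}$$

Keeping the $r_{ca}$ fixed, solve $d\tilde U/dt=\tilde UX$ for $0\le t\le1$. Here $X$ is antisymmetric, and its only nonzero blocks join distinct siblings. For siblings $a<c$, the block $X_{ca}$ minimizes the barrier
$$-\log(R_1^2-\|X_{ca}\|_F^2)-\log\det(R_2^2I-X_{ca}^\top X_{ca})$$
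subject to $\Phi_{ca}(X_{ca})=r_{ca}$ and
$$\|X_{ca}\|_F<R_1:=(1+\varepsilon)\|r_{ca}\|_*,\qquad\|X_{ca}\|<R_2:=3\kappa\|r_{ca}\|_*/\sqrt k .$$
If $r_{ca}=0$, take $X_{ca}=0$.

The barrier has positive definite Hessian. By the implicit function theorem, $X$ is a smooth function of $\tilde U$ on the open set where all these problems are feasible and all $\Phi_{ca}$ map onto $\mathbf 1^\perp$. Abort if the solution does not exist in this set up to time $1$.

**Step 1: exactness.** During a stage,
$$\frac d{dt}P_a(i,i)=\sum_cj_{ca}(\zeta(i)-\bar\zeta)=-\zeta_a(i)+\bar\zeta_a,$$
and the projections of earlier levels do not move. A completed stage therefore ends with
$$P_a(i,i)=\frac{|a|}{|\alpha|}P_\alpha(i,i)+\xi_a(i)-\zeta_a(i)+\bar\zeta_a .$$
Induction from the level $0$ projection $\Pi$ gives three conclusions at every completed level.

- Each $P_a(i,i)$ is constant on $S$.
- By (6), $P_a(i,i)=(1+o(1))|a|/n$ for every node.
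- The sum $\sum_a\theta_aP_a(i,i)$ over the level does not depend on $i$. This uses $\sum_{a\subset\alpha}|a|\theta_a=|\alpha|\theta_\alpha$ and $\xi(i)-\zeta(i)\perp(\theta_a)_a$. The common value is zero, because the trace is zero.

If all stages are completed, put $H'=\tilde U\Theta\tilde U^\top$ and $B=\mu K+\sqrt nH'$. Then $B$ is a regular graph, and
$$\mathcal L(B)=\sum_{a\text{ of level }D}(\mu n-\sqrt n\,\theta_a)P_a .$$
Hence the nodes of $S$ are indistinguishable in $B$.

**Step 2: w.h.p. there is no abort.** Let $O$ be block diagonal, with a rotation on each block of level $l-1$. Replacing $U$ by $UO$ does not affect whether the first $l-1$ stages are completed. By uniqueness of the minimizers and of the flow, it replaces their output $\tilde U$ by $\tilde UO$.

Conditionally on the completion of these stages, we may therefore regard each parent's basis as rotated independently and uniformly. By (F4) and Step 1,
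$$\mathbb E\xi(i)=0,\qquad\mathbb E\,\xi(i)\xi(i)^\top\preceq(2+o(1))\frac b{n^2}I .\tag{8}$$
As functions of the parent's rotation, $\xi_a(i)$ is $C|\alpha|/n$-Lipschitz and $\|\xi_a\|_2$ is $C\sqrt{|\alpha|/n}$-Lipschitz. The second bound uses $\|\operatorname{diag}(VMV^\top)\|_2\le\max_i|\text{row}_i(V)|\,\|M\|_F$ for $V=\tilde U_\alpha$. By (F1) and a union bound, w.h.p. (6) never fails.

Now assume the events of Lemmas 1 and 3, and put $\beta_l=\sqrt{n/(b_lk_l)}$. By (7), $\|X\|\le C_m\beta_l$ during stage $l$. While $\tilde U$ is $l$-close, every block of level $l$, and every descendant of one, moves with $\nu$-speed at most $C_m\sqrt{n/k_l}$. By induction on $l$, a block of level $l$ has moved by at most
$$C_m\sum_{l'\le l}\sqrt{n/k_{l'}}\le C_m\big(\sqrt{n/b_l}+\log^{3/2}n\big)\le C_m\sqrt{b_l}\,\log^{-1/4}n$$
up to any first exit from the $l$-close set during stage $l$.

This is strictly below the allowed distance, so no exit occurs. By Lemma 3, the $l$-close bases form a compact subset of the domain of the flow. The stage is therefore completed.

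**Step 3: cost.** The derivative of $\tilde U\Theta\tilde U^\top$ is $\tilde U[X,\Theta]\tilde U^\top$. On siblings $a<c$, the entries of $\Theta$ lie in an interval of length $(c-a+1)\delta_\alpha$. Subtracting its midpoint shows that
$$\|[X,\Theta]_{ca}\|\le(c-a+1)\delta_\alpha\|X_{ca}\|,\tag{9}$$
and the same holds in Frobenius norm. During stage $l$ we thus have $\|[X,\Theta]\|_F\le e_l$, where
$$e_l^2=2(1+\varepsilon)^2\sum_\alpha\delta_\alpha^2\sum_{a<c}(c-a+1)^2\|r_{ca}\|_*^2 .$$
Set $e_l=0$ if the stage is not completed.

The $\beta_l$ grow by a factor of at least $\sqrt m$ per level, and $\beta_D=O(\log^{-1/4}n)$. So $\|\tilde U-U\|\le C_m\beta_l$ during stage $l$. That stage changes $\tilde U\Theta\tilde U^\top$ by $UZ_lU^\top$, where $Z_l=\int_0^1[X,\Theta]\,dt$, up to an error of Frobenius norm at most $C_m\beta_le_l$. The $Z_l$ have disjoint supports. Applying Cauchy–Schwarz to the errors gives
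$$\|H'-H_0\|_F^2\le(1+o(1))\sum_le_l^2 .\tag{10}$$

We bound $\|r\|_*^2$ by $\|r\|_2^2+k\|r\|_\infty^2$. By (1) and (7), the second term contributes at most $C_m\sum_lk_l\log n/n=o(\log n)$ to $\sum_le_l^2$.

For the first term, centering gives $\sum_i\mathcal E(\zeta(i)-\bar\zeta)\le\sum_i\mathcal E(\zeta(i))$. Combine (8) with the trace bound of Lemma 4 for $i\in S$, and with its norm bound for $i\notin S$. The expected contribution at level $l$ is at most
$$(1+\varepsilon)^2(1+o(1))\;\frac{mn}{b_l}\sum_\alpha\delta_\alpha^2\;\Big(\frac{|S|}n\,\frac{\log m}{\pi^2}+C\Big).$$
By (1), this is at most $C_m$ for $l\le3$, and at most $(1+\varepsilon)^2(2|S|/n+o(1))\log m$ for $l\ge4$. Since $D\le\log n/(2\log m)$,
$$\mathbb E\sum_le_l^2\le(1+\varepsilon)^2\big(|S|/n+o(1)\big)\log n .\tag{11}$$

**Step 4: positivity and probability.** We have $\sum_\alpha\delta_\alpha\le4$. With (5) and (9), this shows that stage $l$ changes each entry of $\sqrt n\,\tilde U\Theta\tilde U^\top$ by at most
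$$C_m\sqrt n\,(b_l/n)\beta_l=C_m\sqrt{b_l/k_l}.$$
Summing over levels and using (2) gives $\sqrt n\max_{i,j}|H'_{ij}|\le C_m\log n<\mu$. Hence $B$ is positive.

Let $\mathcal W$ be the set of positive regular graphs in which the nodes of $S$ are indistinguishable. By (2), (10), (11) and Markov's inequality,
$$\operatorname{dist}_F(A,\mathcal W)^2\le(|S|+5\varepsilon n)\log n$$
with probability bounded away from zero. This distance is a $\sqrt2$-Lipschitz function of the Gaussian weights. By Gaussian concentration, the bound holds w.h.p. with $6\varepsilon$ in place of $5\varepsilon$. Since $\varepsilon$ was arbitrary, Theorem 1 follows. ∎

## C. Proof of Theorem 2

In this section, all blocks have level $D$, and constants may depend on $\varepsilon$. Write $b=b_D$, $P_a=U_aU_a^\top$ and $p_a=|a|/N$. Define
$$q_i(z)=g_i^{H_0}(z)=\sqrt n\sum_a\frac{P_a(i,i)-|a|/n}{\theta_a-z},\qquad\psi(z)=\sum_a\frac{p_a}{\theta_a-z}.$$
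Clearly $\sum_iq_i=0$.

The distribution function of the measure with masses $p_a$ at $\theta_a$ is within $O(b/n)$ of that of $\rho$. So an interval of length $t\ge b/n$ contains at most $Cnt$ diagonal entries of $\Theta$. Also, if $\psi_{\rm sc}$ is the Stieltjes transform of $\rho$, then
$$|\psi(z)-\psi_{\rm sc}(z)|\le n^{-\varepsilon/2}\qquad\text{for }\operatorname{Im}z\ge\tfrac12n^{-1/2+\varepsilon}.\tag{12}$$
On the rectangle $|x|\le2-\varepsilon$, $0\le\eta\le1$, the function $\psi_{\rm sc}$ is Lipschitz, and $\operatorname{Im}\psi_{\rm sc}(x+\mathrm i0)=\pi\rho(x)$.

### C.1 Informativeness

By (F4) and (12),
$$\mathbb E|q_i(z)|^2=(2+o(1))\Big(\frac{\operatorname{Im}\psi(z)}\eta-|\psi(z)|^2\Big)=(2\pi+o(1))\frac{\rho(x)}\eta .$$
Integrating against $\omega$ gives $\mathbb E\|q_i\|^2=(\gamma+o(1))\log n$. Exchangeability and $\sum_iq_i=0$ then give $\mathbb E\|q_i-q_j\|^2=(2\gamma+o(1))\log n$ for $i\ne j$.

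To prove concentration, replace $P_a(i,i)$ by $\min(P_a(i,i),2|a|/n)$. This changes nothing outside an event of probability $e^{-cb}$, so its effect on the moments is negligible. The vector of truncated values, indexed by $a$, is $C\sqrt{b/n}$-Lipschitz in $U$.

The Schur test bounds the squared norm of the map $(x_a)\mapsto\sum_ax_a/(\theta_a-z)\in L^2(\omega)$ by
$$\sup_z\sum_a\frac1{|\theta_a-z|}\ \cdot\ \sup_a\int_\Omega\frac{d\omega}{|\theta_a-z|}\le C\,\frac nb\,n^{-\varepsilon}\log^2n .$$
So the truncated $\|q_i-q_j\|$ is $Cn^{(1-\varepsilon)/2}\log n$-Lipschitz. By (F1), its variance is $o(1)$, and w.h.p. it is within $1$ of its mean for all pairs. This proves part 1.

Similarly, $\sum_a|\theta_a-z|^{-2}\le Cn/(b\eta)$, so the truncated $q_i(z)$ is $C\sqrt{n/\eta}$-Lipschitz. By (F1) and a net of polynomial size in $\Omega$, w.h.p.
$$|q_i(z)|\le\eta^{-1/2}\log n\quad\text{for all }i\text{ and all }z\in\Omega.\tag{13}$$

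### C.2 The Linearized Signature

**Lemma 5.** *For $y\in L^2(\omega)$, let $V_{ac}(y)=\int_\Omega\overline{y(z)}\,(\theta_a-z)^{-1}(\theta_c-z)^{-1}d\omega$. Then*
$$\sum_{a,c}p_ap_c\big(\operatorname{Re}V_{ac}(y)\big)^2\le(1+o(1))\|y\|^2 .$$

*Proof.* Put $\phi=\bar y/\rho$. Its squared norm for Lebesgue measure on $\Omega$ is $2\pi^3\|y\|^2$. Define
$$\mathcal K(z,w)=\frac1{\rho(\operatorname{Re}z)\rho(\operatorname{Re}w)}\Big(\frac{\psi(z)-\psi(w)}{z-w}\Big)^2 .$$
With integrals taken for Lebesgue measure,
$$\sum_{a,c}p_ap_c|V_{ac}|^2=\frac1{4\pi^6}\iint\phi(z)\overline{\phi(w)}\,\mathcal K(z,\bar w),\qquad\sum_{a,c}p_ap_cV_{ac}^2=\frac1{4\pi^6}\iint\phi(z)\phi(w)\,\mathcal K(z,w).$$

By (12), $\psi(z)-\psi(\bar w)=2\pi\mathrm i\rho(\operatorname{Re}z)+O(|z-\bar w|+n^{-\varepsilon/2})$. By (12) and Cauchy's estimate, $|\psi(z)-\psi(w)|/|z-w|\le C+Cn^{-\varepsilon/2}/|z-\bar w|$. Therefore
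$$\Big|\mathcal K(z,\bar w)+\frac{4\pi^2}{(z-\bar w)^2}\Big|+|\mathcal K(z,w)|\le\frac C{|z-\bar w|}+\frac{Cn^{-\varepsilon/2}}{|z-\bar w|^2}.$$
The right side has integral $O(n^{-\varepsilon/2}\log n)$ over $\Omega$ in either variable. By the Schur test, both kernels on the left define operators of norm $o(1)$.

The kernel $-1/(\pi(z-\bar w)^2)$ is that of the Bergman projection of the upper half-plane, which has norm one. So the first sum is at most $(2+o(1))\|y\|^2$, and the second is $o(1)\|y\|^2$. The identity $2(\operatorname{Re}V)^2=|V|^2+\operatorname{Re}V^2$ finishes the proof. ∎

### C.3 Stability

Assume (2), (13) and the event of Lemma 1. The rest of the argument is deterministic, so it applies to all graphs $B$ at once. Put
$$H=H(B),\quad E=H-H_0,\quad G=(H_0-z)^{-1},\quad G_H=(H-z)^{-1}.$$
Let $y_i=\sigma_i(B)-q_i$ and $\|y\|^2=\sum_i\|y_i\|^2$.

Clipping is the projection onto a disc, and by (13) that disc contains $q_i(z)$. Hence $|y_i|^2\le\operatorname{Re}[\bar y_i(g_i^H-q_i)]$ pointwise. Let $Y_z=\operatorname{Diag}(\Pi\,\overline{y(z)})$, so that $\|Y_z\|\le4\eta^{-1/2}\log n$. Summing and integrating,
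$$\|y\|^2\le\sqrt n\,\operatorname{Re}\int_\Omega\operatorname{tr}\big(Y_z(G_H-G)\big)\,d\omega .\tag{14}$$
We expand $G_H-G=-GEG+R$, where $R=GEG_HEG=GE(G-G_H)$. Since $E\mathbf 1=0$, both terms are supported on $\mathbf 1^\perp$.

*The linear term.* Let $v_{ac}=\Pi\,(\operatorname{Re}V_{ac}(y_i))_i\in\mathbf 1^\perp$. Lemma 1(b), Cauchy–Schwarz and Lemma 5 give
$$\Big|\operatorname{Re}\int\operatorname{tr}(Y_zGEG)\,d\omega\Big|\le\sum_{a,c}\|U_c^\top\operatorname{Diag}(v_{ac})U_a\|_F\,\|U_a^\top EU_c\|_F\le(1+o(1))\|y\|\,\|E\|_F .$$

*The remainder.* Let $e_z=\||G|^{1/2}E\|_F$. Then $\|GE\|_F\le\eta^{-1/2}e_z$ and $\|R\|_F\le2\eta^{-3/2}e_z$.

For $u\ge0$, let $\Pi_u$ be the sum of the $P_a$ with $|\theta_a-x|\le2^u\eta$. Its rank is at most $Cn2^u\eta$. Put $\Pi_{-1}=0$ and $\Delta_u=\Pi_u-\Pi_{u-1}$. Then $R$ is the sum of $O(\log n)$ pieces
$$R_u=\Pi_uR\Pi_u-\Pi_{u-1}R\Pi_{u-1}=\Delta_uR\Pi_u+\Pi_{u-1}R\Delta_u,$$
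each with $\|R_u\|_F\le\|R\|_F$. Since $\|\Delta_uGE\|_F\le C(2^u\eta)^{-1/2}e_z$,
$$\|R_u\|_{\rm tr}\le2\|\Delta_uGE\|_F\,\|G_H\|\,\|EG\|_F\le C(2^u\eta)^{-1/2}\eta^{-3/2}e_z^2 .$$
Apply Lemma 1(c) to each piece, with the real and imaginary parts of $Y_z$. This yields
$$|\operatorname{tr}(Y_zR)|\le C\eta^{-2}(1+e_z^2)\log^2n .$$
For each $\eta$,
$$\int_{-2}^2e_z^2\,dx=\sum_a\|P_aE\|_F^2\int_{-2}^2\frac{dx}{|\theta_a-z|}\le C\|E\|_F^2\log n .$$
Integrating over $\eta\ge n^{-1/2+\varepsilon}$, the remainder contributes at most $Cn^{1-\varepsilon}(1+\|E\|_F^2)\log^3n$ to (14). Thus
$$\|y\|^2\le(1+o(1))\sqrt n\,\|E\|_F\|y\|+o(n)(1+\|E\|_F^2),$$
and so $\|y\|\le(1+o(1))\sqrt n\|E\|_F+o(\sqrt n)$.

Finally, $\sqrt nH(\cdot)$ is an orthogonal projection, so (2) gives $\sqrt n\|E\|_F\le\|A-B\|_F+o(\sqrt{n\log n})$. This proves part 2. ∎

## D. Proofs for Section 4

**Proof of Theorem 4.** For the lower bound, fix $\tau'<\min(\tau,1)$ and a set $S$ of $\lfloor\tau'n\rfloor$ nodes. The adversary takes $B$ from Theorem 1, and lets $\pi$ be a uniformly random permutation of $S$ that fixes all other nodes. Since $B^\circ=B$, the matcher's input does not depend on $\pi$. In expectation, at most one node of $S$ is matched correctly. Hence $\operatorname{err}(A,\tau)\ge\tau'-o(1)$ w.h.p.

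For the upper bound, assume the event of Theorem 2. Write $o=(\sigma_j(A'))_j$ and, for a permutation $\varpi$, write $q_\varpi=(q_{\varpi^{-1}(j)})_j$. With $d_H$ the Hamming distance, part 1 of Theorem 2 gives
$$\|q_\varpi-q_{\varpi'}\|^2=(2\gamma+o(1))\,d_H(\varpi,\varpi')\log n .\tag{15}$$

Call $\varpi$ *admissible* if its cost $\sum_i\|\sigma_i(A)-o_{\varpi(i)}\|^2$ is at most $(\tau+\varepsilon)n\log n$. The matcher can determine which permutations are admissible. By part 2, applied to $A$ and to $B$, the true permutation has cost at most $(\tau+o(1))n\log n$, so it is admissible. Part 2 for $A$ also shows that every admissible $\varpi$ satisfies $\|q_\varpi-o\|^2\le(\tau+2\varepsilon)n\log n$.

Let $\varpi,\varpi'$ be independent samples from any distribution on admissible permutations. Then $\mathbb E\|q_\varpi-q_{\varpi'}\|^2\le2\,\mathbb E\|q_\varpi-o\|^2$, so (15) gives
$$\mathbb E\,d_H(\varpi,\varpi')\le(\tau+3\varepsilon)n/\gamma .$$
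By the minimax theorem, some random permutation is within this expected distance of every admissible one. The matcher outputs it. Letting $\varepsilon\to0$, and using $\operatorname{err}\le1$, proves the limit.

The output $\hat\pi$ of the Hungarian algorithm costs no more than $\pi$. So both $q_{\hat\pi}$ and $q_\pi$ lie within $\sqrt{(\tau+o(1))n\log n}$ of $o$. By (15), $d_H(\hat\pi,\pi)\le(2\tau/\gamma+o(1))n$. ∎

**Proof of Proposition 5.** We may assume that $\pi$ is the identity. Write $A^\varpi$ for the matrix with entries $A_{\varpi(i)\varpi(j)}$. The minimizer satisfies $\|A-A^{\hat\pi}\|_F\le2\|A-B\|_F$.

For $n\ge6$, a permutation $\varpi$ that moves $k$ nodes moves at least $kn/3$ edges. Among these one can choose at least $kn/9$ disjoint couples $\{e,\varpi e\}$. The weight differences within the couples are independent Gaussians, so $\|A-A^\varpi\|_F^2\ge kn/18$ except with probability $e^{-ckn}$. There are at most $n^k$ such permutations, and a union bound completes the proof. ∎
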